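# Limiting Error of Bernoulli SPSA for Randomly Oriented Nondifferentiable Convex Problems in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note concerns simultaneous perturbation stochastic approximation (SPSA) with Bernoulli perturbations and sub-Gaussian noise, applied to a convex function of $r$ variables. He, Fu, and Marcus asserted that the algorithm reaches a minimizer without differentiability. We show that a single kink can leave a nonzero limiting error, and we determine when high dimension removes it for randomly oriented problems. Suppose the subgradients of the nondifferentiable part lie in a randomly rotated convex set of diameter at most one. Then the worst-case limiting error tends to zero in probability if and only if the mean width of the set tends to zero. For the unit ball of a random $m$-dimensional subspace, with $m\le r/(C\log^3r)$, the expected worst-case error has exact order $1/r+(m/r)^{3/2}$. In contrast, coordinate finite differences with standard gains can keep an error near $0.11$ on one random kink as $r\to\infty$.**

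***Index Terms*—Convex analysis, mean width, random projection, simultaneous perturbation stochastic approximation (SPSA), subgradient.**

## I. Introduction

Spall's simultaneous perturbation stochastic approximation (SPSA) [19] estimates a gradient in $R^r$ from two noisy function values, where the Kiefer–Wolfowitz finite-difference algorithm needs $2r$. Its appeal therefore grows with the dimension. It is usually run with perturbations uniform on $\{-1,1\}^r$, and that is the version studied here.

For differentiable objectives, convergence is well understood [3], [6], [19]. Motivated by capacity allocation with discrete demands, He, Fu, and Marcus [7] stated that differentiability can be dropped when the objective is convex. Other work on nonsmooth problems changes the algorithm. With spherical or Gaussian perturbations, the mean update is the gradient of a smoothed objective [5], [16], a property that Bernoulli perturbations lack. Khan and Yuan [10] showed that, in two variables, centered directional derivatives along the axes give a subgradient at a fixed point. This does not describe iterates that stay within one difference width of a kink.

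In fact, the statement in [7] fails in every dimension $r\ge2$, as Section III shows. What remains to be learned is the size of the error, especially in the high-dimensional problems for which SPSA is intended. We answer this for randomly oriented problems. The error is the limiting distance to the minimizer, multiplied by the modulus of strong convexity. The worst case is taken over objectives after the orientation has been drawn.

1. If the subgradients of the nondifferentiable part lie in a randomly rotated convex set of diameter at most one, the worst-case error vanishes as $r\to\infty$ exactly when the mean width of the set does (Proposition 2). This covers Lipschitz maxima of $e^{o(r)}$ affine functions.
2. If the nondifferentiable part is 1-Lipschitz and depends only on a random $m$-dimensional projection, with $m\le r/(C\log^3r)$, the expected worst-case error has exact order $1/r+(m/r)^{3/2}$ (Proposition 3).
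3. With standard gains, the finite-difference algorithm has an error that does not vanish even for $m=1$ (Proposition 4). On these problems SPSA is thus more accurate in the limit, as well as cheaper per iteration.

Without strong convexity, the SPSA bounds apply to the objective gap divided by the diameter of the feasible set.

The main task is an approximate integration by parts for a random projection of the discrete cube, uniform over convex Lipschitz functions. The closest results we know are the $1/r$ central limit theorem of Klartag and Sodin [12] for typical weighted sums and its extension to fixed dimension [1]. We need the sharp dependence on a dimension $m$ that may be almost proportional to $r$. We obtain it from an entropy argument showing that the projected cube is smooth, with constants independent of $m$.

Formally, we minimize a convex function $f:R^r\to R$, $r\ge2$, over a compact convex set $H$ of diameter $D>0$. Starting from $\theta_0\in H$, the algorithm is

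$$\theta_{k+1}=\Pi_H(\theta_k-\alpha_k\hat g_k),\qquad \hat g_k=\Delta_k\frac{F_k^+-F_k^-}{2c_k}\tag{1}$$

where $\Pi_H$ is the Euclidean projection and $F_k^\pm=f(\theta_k\pm c_k\Delta_k)+\epsilon_k^\pm$. We write

$$f=f_0+\sum_l h_l.\tag{2}$$

The sum is finite, $f_0$ is convex and differentiable, and each $h_l$ is convex with all its subgradients in a compact convex set $K_l$. Every convex function agrees near $H$ with one of this form.

Throughout, $\Delta$ is uniform on $\{-1,1\}^r$, and $E_\Delta$ averages over $\Delta$ alone. The letter $G$ denotes an independent standard Gaussian vector. We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. The constants $C,C_0,C_1,\ldots$ are universal, and $C$ may change from line to line.

## II. Subgradients and the Bias of the SPSA Algorithm

By symmetry of $\Delta$, the mean update direction is $g(\theta,c)=E_\Delta[\Delta f(\theta+c\Delta)]/c$. For a compact convex set $K$, define

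$$\beta(K)=\sup\ \operatorname{dist}\Big(E_\Delta\big[\Delta\max_j(a_j^T\Delta+b_j)\big],\ \operatorname{conv}\{a_j\}\Big)\tag{3}$$

where the supremum is over finite families $a_j\in K$, $b_j\in R$. This quantity is monotone in $K$, and $\beta(tK+a)=t\beta(K)$ for $t\ge0$. For the objective (2), put $\beta=\sum_l\beta(K_l)$.

*Lemma 1:* Let $f_0$ be $\lambda$-strongly convex, with $\lambda\ge0$. As $c\to0$, uniformly in $\theta,y\in H$,

$$(\theta-y)^Tg(\theta,c)\ge f(\theta)-f(y)+\tfrac\lambda2|\theta-y|^2-\beta|\theta-y|-o(1).$$

*Proof:* A differentiable convex function is $C^1$, so the contribution of $f_0$ to $g$ tends to $\nabla f_0$ uniformly on $H$.

Fix $l$, and choose $a_z\in\partial h_l(\theta+cz)$ for each $z\in\{-1,1\}^r$. The function $x\mapsto\max_z\{h_l(\theta+cz)/c+a_z^T(x-z)\}$ equals $h_l(\theta+cx)/c$ on $\{-1,1\}^r$. Hence the contribution of $h_l$ is within $\beta(K_l)$ of $\operatorname{conv}\{a_z\}$. Every $a_z$ satisfies

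$$(\theta-y)^Ta_z\ge h_l(\theta)-h_l(y)-2c\sqrt r\max_{a\in K_l}|a|.$$

Adding the contributions proves the lemma. □

The next bound requires no randomness in the problem. Let $s_K(x)=\max_{a\in K}a^Tx$.

*Lemma 2:* We have $\beta(K)\le\max_{|v|\le1}E_\Delta s_K(v\circ\Delta)$. In particular, if $K$ is the unit ball of a subspace with orthogonal projection $P$, then $\beta(K)\le\max_i\sqrt{P_{ii}}\le1$.

*Proof:* Let $h$ be a maximum as in (3), and let $a(z)$ be a slope active at the vertex $z$. If the vertices $z^\pm$ differ only in that $z_i^\pm=\pm1$, convexity gives

$$a_i(z^-)\le\tfrac12\big(h(z^+)-h(z^-)\big)\le a_i(z^+).$$

The middle term differs from the average of the outer terms by at most half their difference. Averaging over such pairs gives

$$\big|E_\Delta[\Delta_ih(\Delta)]-E_\Delta a_i(\Delta)\big|\le d_i:=E_\Delta[\Delta_ia_i(\Delta)].$$

Now $E_\Delta a(\Delta)$ is in the convex hull of the slopes, and $v^Td\le E_\Delta s_K(v\circ\Delta)$. This proves the first assertion. For the second, use $E_\Delta|P(v\circ\Delta)|^2=\sum_iv_i^2P_{ii}$. □

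Lower bounds will come from a single kink. For a unit vector $n$, put $S=n^T\Delta$ and decompose

$$E_\Delta[\Delta(s+S)_+]=g^\parallel(s)\,n+g^\perp(s),\qquad n^Tg^\perp(s)=0.\tag{4}$$

Both functions are continuous, and $g^\perp(s)=0$ for $|s|\ge\|n\|_1$. The function $g^\parallel$ has derivative $E_\Delta[S1_{\{S>-s\}}]$ almost everywhere. It therefore increases strictly from 0 to 1 on $[-\|n\|_1,\|n\|_1]$ and is constant on either side.

*Lemma 3:* For the segment $[0,n]$, we have $\beta([0,n])=\max_s|g^\perp(s)|\ge\kappa(n)/C$, where

$$\kappa(n)^2=\sum_in_i^6-\Big(\sum_in_i^4\Big)^2=\sum_{i<j}n_i^2n_j^2(n_i^2-n_j^2)^2.$$

*Proof:* A maximum with slopes in $[0,n]$ has the form $b+y_0S+\sum_jy_j(s_j+S)_+$, with $y_j\ge0$. Its extreme slopes are $y_0n$ and $(y_0+\sum_jy_j)n$. Since $0\le g^\parallel\le1$ and $\sum_jy_j\le1$, the distance in (3) is at most $\max|g^\perp|$. A single hinge attains this value.

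Let $v_i=n_i^3-n_i\sum_jn_j^4$, so that $v\perp n$ and $|v|=\kappa(n)$. For $1/2\le t\le1$,

$$E_\Delta[\Delta_i\sin tS]=\tan(tn_i)\,E_\Delta\cos tS,\qquad E_\Delta\cos tS\ge\tfrac12.$$

This Fourier response of SPSA is also studied in [17]. The sum $\sum_iv_in_i^{2k+1}$ is the covariance of $n_i^2$ and $n_i^{2k}$ under the probability weights $n_i^2$. It is nonnegative, and it equals $\kappa(n)^2$ for $k=1$. The Taylor coefficients of the tangent are nonnegative, so $v^TE_\Delta[\Delta\sin tS]\ge\kappa(n)^2/48$.

Fix a smooth probability density $\omega$ supported in $[1/2,1]$, and let $\psi(x)=\int\omega(t)\sin(tx)\,dt$. This is a Schwartz function. Affine functions of $S$ are orthogonal to $v^T\Delta$, so Taylor's formula gives

$$\frac{\kappa(n)^2}{48}\le v^TE_\Delta[\Delta\psi(S)]=\int\psi''(u)\,v^Tg^\perp(-u)\,du\le\kappa(n)\|\psi''\|_1\max|g^\perp|.\qquad\square$$

## III. Basic Error Bound for the Constrained Algorithm

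Let $\mathcal F_k$ contain the problem data and the history before step $k$. We use the following conditions.

A.1) The gains are positive and deterministic, $c_k\to0$, $\sum\alpha_k=\infty$, and $\sum\exp(-\mu c_k^2/\alpha_k)<\infty$ for every $\mu>0$.

A.2) $\Delta_k$ is uniform on $\{-1,1\}^r$ and independent of $\mathcal F_k$.

A.3) For some $\sigma\ge0$ and all real $t$, $E[e^{t(\epsilon_k^+-\epsilon_k^-)}\mid\mathcal F_k,\Delta_k]\le e^{\sigma^2t^2/2}$.

A.4) $\alpha_k=\alpha_0(k+1)^{-\alpha}$ and $c_k=c_0(k+1)^{-\gamma}$, with $\alpha_0,c_0>0$ and $0<3\gamma<\alpha\le1$.

Condition A.4) implies A.1) and is needed only for lower bounds. It includes the usual choices $(\alpha,\gamma)=(1,1/6)$ and $(0.602,0.101)$ of [20].

*Proposition 1:*

a) Under A.1)–A.3), with probability 1 (w.p. 1),
$$\limsup_k f(\theta_k)-\min_Hf\le\beta D.$$
If $f_0$ is $\lambda$-strongly convex with $\lambda>0$, and $\theta^*$ minimizes $f$ on $H$, then $\limsup_k|\theta_k-\theta^*|\le\beta/\lambda$ w.p. 1.

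b) Assume A.2)–A.4). Let $\lambda,\ell>0$ and $|n|=1$. Choose a maximizer $s^*$ of $|g^\perp|$ with $|s^*|<\|n\|_1$, put $q=g^\parallel(s^*)\in(0,1)$, and let
$$f(\theta)=\tfrac\lambda2|\theta|^2+\ell\big[(n^T\theta)_+-q\,n^T\theta\big].\tag{5}$$
Here $\beta=\ell\beta([0,n])$. Suppose the interior of $H$ contains the closed ball of radius $\beta/\lambda$ about the minimizer $0$. Then, from every starting point, $\theta_k\to-\ell g^\perp(s^*)/\lambda$ w.p. 1. The limit has norm exactly $\beta/\lambda$.

*Proof:* See Appendix I. □

For example, take $H=[-1,1]^2$ and

$$f(x_1,x_2)=\tfrac12(x_1^2+x_2^2)+(2x_1+x_2)_+-\tfrac3{10}(2x_1+x_2).$$

This is (5) with $s^*=-1/\sqrt5$. The minimizer is $0$, but SPSA converges to $(1/10,-1/5)$ w.p. 1. By Lemma 3, there is such an example for almost every $n$ in every dimension $r\ge2$.

These examples satisfy the hypotheses of [7, Prop. 2], which is therefore false. The proof of [7, Lemma 1] applies the limit defining a directional derivative at the moving point $\theta_k$, where that limit is not uniform.

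Define the *worst-case limiting error* $e(K)$ as the smallest constant such that $\lambda\limsup_k|\theta_k-\theta^*|\le e(K)$ w.p. 1 whenever A.1)–A.3) hold, $f=f_0+h$, $f_0$ is differentiable and $\lambda$-strongly convex, and the subgradients of $h$ lie in $K$. Let $\beta_1(K)$ be the supremum of $\beta$ over segments contained in $K$. Linear terms can be moved into $f_0$, so Proposition 1 gives

$$\beta_1(K)\le e(K)\le\beta(K).\tag{6}$$

Probabilistic statements about $e(K)$ refer to these two measurable bounds. The worst-case objective gap divided by $D$ lies between $\beta_1(K)/8$ and $\beta(K)$. For the lower bound, take $H$ in part b) to be the ball of radius $2\beta/\lambda$.

## IV. Limiting Error of the SPSA Algorithm in High Dimension

We use two standard Gaussian estimates.

G.1) If $\Phi$ is $L$-Lipschitz, then $Ee^{t(\Phi(G)-E\Phi(G))}\le e^{t^2L^2/2}$ for all real $t$ [2, Th. 5.5].

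G.2) The largest singular value of an $a\times b$ standard Gaussian matrix is at most $\sqrt a+\sqrt b+t$. If $a\ge b$, the smallest is at least $\sqrt a-\sqrt b-t$. Each bound holds with probability at least $1-e^{-t^2/2}$ [4, Th. II.13].

The *mean width* of $K$ is $w(K)=E[s_K(u)+s_K(-u)]$, where $u$ is uniform on the unit sphere.

*Proposition 2:* Let $K\subset R^r$ be compact and convex, with diameter at most one and mean width $w>0$. Let $U$ be a uniformly distributed orthogonal matrix. Then

$$E\beta(UK)\le C\Big(w+\frac{\log^{3/2}r}{\sqrt r}\Big),\qquad \Pr\Big\{\beta_1(UK)\ge\frac{w^4}C\Big\}\ge1-\frac C{rw^2}.$$

Consequently, for such sets $K_r\subset R^r$, $e(UK_r)\to0$ in probability if and only if $w(K_r)\to0$.

*Proof:* Translate $K$ to contain $0$, so that $s_K$ is 1-Lipschitz. The function $\Phi(A)=\max_{|v|\le1}E_\Delta s_K(A(v\circ\Delta))$ is convex and positively homogeneous. By Lemma 2, $\beta(UK)\le\Phi(U^T)$.

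We compare with a standard Gaussian $r\times r$ matrix $\Gamma$, as in [14]. Its polar factors are independent, and the orthogonal factor is uniform. The mean of the positive factor is $bI$ for some $b$. Since $E\operatorname{tr}\Gamma^T\Gamma=r^2$ and $E\operatorname{tr}[(\Gamma^T\Gamma)^2]\le3r^3$, Hölder's inequality gives $b\ge\sqrt{r/3}$. By Jensen's inequality,

$$E\beta(UK)\le\sqrt{3/r}\;E\Phi(\Gamma).\tag{7}$$

Let $J=\lceil\log_4r\rceil$. Given $|v|\le1$, round each $|v_i|$ up to an element $u_i$ of $\{1,1/2,\ldots,2^{-J}\}$. Then $|u|^2\le5$. Define

$$\Psi(u)=E_{\Delta,G}\,s_K\Big(\Gamma(u\circ\Delta)+\sqrt{5-|u|^2}\,G\Big).$$

The function $E_\Delta s_K(\Gamma(v\circ\Delta))$ is convex and even in each $v_i$. Together with Jensen's inequality in $G$, this shows that it is at most $\Psi(u)$.

Let $u^{(j)}$ keep the entries of $u$ that are at least $2^{-j}$ and replace the others by zero, with $u^{(-1)}=0$. Consider the columns of $\Gamma$ for which $u_i=2^{-j}$. As a function of these columns, $\Psi(u^{(j)})$ is $2^{-j}$-Lipschitz, and its mean over them is $\Psi(u^{(j-1)})$.

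The vector $u^{(j)}$ has at most $5\cdot4^j$ nonzero entries, so it takes at most $\exp(C4^j\log r)$ values. By G.1),

$$E\max_u\big[\Psi(u^{(j)})-\Psi(u^{(j-1)})\big]\le C\sqrt{\log r}.$$

Sum over $j=0,\ldots,J$, and use $\Psi(0)\le C\sqrt r\,w$ and (7). This proves the upper bound.

The lower bound uses the net argument from Dvoretzky's theorem [15]. Put $K'=U(K-K)$. For a fixed unit vector $x$, $s_{K'}(x)$ has mean $w$. Its variance is at most $1/(r-1)$, by the Poincaré inequality on the sphere.

Take 16 equally spaced unit vectors in the plane of the first two coordinates. With probability at least $1-C/(rw^2)$, $s_{K'}$ lies in $[0.9w,1.1w]$ at all of them. They form a $1/5$-net of the circle, so sublinearity gives $5w/8\le s_{K'}\le11w/8$ on that circle. The projection of $K'$ onto the plane thus contains the disc of radius $w/2$.

Choose $d\in K'$ with $(d_1,d_2)=(2w/5,w/5)$. A translate of $[0,d]$ lies in $UK$, and $|d|\le1$. Lemma 3 yields

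$$\beta_1(UK)\ge\frac{|d_1d_2|\,|d_1^2-d_2^2|}{C|d|^3}\ge\frac{w^4}C.$$

The last assertion follows from (6). □

A polytope of diameter one with $N$ vertices has mean width at most $C\sqrt{(\log N)/r}$. The error therefore vanishes whenever $\log N=o(r)$.

For an $m$-dimensional ball, the mean width is of order $\sqrt{m/r}$, but the true error is much smaller. To prove this, let $\xi_1,\ldots,\xi_r$ be independent standard Gaussian vectors in $R^m$, where $m\le r$. Put $p_i=\xi_i/\sqrt r$, and let $W$ have rows $p_i^T$. The range of $W$ is a uniformly distributed $m$-dimensional subspace.

For an integrable function $\mu$ on $R^m$, define

$$\mathcal S(\mu)=\sup_F\Big|\int\nabla F(x)\,\mu(x)\,dx\Big|.$$

The supremum is over smooth maps $F$ into any Euclidean space, with bounded derivatives and $\sup|F|\le1$. The functional $\mathcal S$ is subadditive. It satisfies $\mathcal S(\mu*\nu)\le\mathcal S(\mu)\|\nu\|_1$ for a signed measure $\nu$ of total variation $\|\nu\|_1$. Applying the definition repeatedly to tensor-valued maps gives

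$$\Big|\int\nabla^kF\;(\mu_1*\cdots*\mu_k)\,dx\Big|\le\sup|F|\prod_{j=1}^k\mathcal S(\mu_j).\tag{8}$$

*Lemma 4:* Suppose $C_1m\log^2r\le N\le r$. Let $\mu$ be the conditional density of $\sum_{i\le N}\Delta_ip_i+r^{-2}G$ given $W$. Then $E\,\mathcal S(\mu)\le C\sqrt{r/N}$.

*Proof:* See Appendix II. □

Define the third Hermite tensor by $\mathrm{He}(x)_{abc}=x_ax_bx_c-\delta_{ab}x_c-\delta_{ac}x_b-\delta_{bc}x_a$.

*Lemma 5:* Put $\tau=C_2(m+\log r)/r$, and suppose $\tau\le1/4$. With probability at least $1-C/r$,

$$\max_i|p_i|^2\le\tau,\qquad\|W^TW-I\|\le\sqrt\tau,\qquad\sum_{i\le r}\langle T,\mathrm{He}(\xi_i)\rangle^2\le C(r+m^3)|T|^2\tag{9}$$

for all symmetric 3-tensors $T$.

*Proof:* The first two bounds follow from G.2). For the third, we use the following case of [21, Cor. 2]. Let $Y_1,\ldots,Y_{2d}$ be independent copies of a centered vector $Y\in R^d$ with identity covariance, and suppose $E|a^TY|^6\le B$ for all unit $a$. Then, with probability at least $1-1/d$,

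$$\Big\|\sum_iY_iY_i^T\Big\|\le C_B\big(d+\max_i|Y_i|^2\big)$$

where $C_B$ depends only on $B$.

Take $Y$ to be $\mathrm{He}(\xi)/\sqrt6$, viewed in the space of symmetric tensors, followed by $r$ independent signs. Its covariance is the identity, and $r\le d\le r+m^3$. Gaussian hypercontractivity [9, Ch. 5] and Khintchine's inequality give a universal $B$. Since $|\mathrm{He}(x)|\le|x|^3+3\sqrt m|x|$, G.2) and a union bound give $\max_i|Y_i|^2\le C(r+m^3)$ with probability at least $1-1/r$. Discarding the extra samples and coordinates proves the claim. □

*Proposition 3:* Let $B$ be the unit ball of a uniformly distributed $m$-dimensional subspace of $R^r$, where $1\le m\le r/(C_0\log^3r)$. Then

$$\frac1C\Big[\frac1r+\Big(\frac mr\Big)^{3/2}\Big]\le E\beta_1(B)\le E\beta(B)\le C\Big[\frac1r+\Big(\frac mr\Big)^{3/2}\Big].$$

By (6), this is the exact order of the expected worst-case limiting error.

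*Proof:* Put $M=\lceil2\log_2r\rceil$. Taking $C_0$ large ensures that $r$ is large and $M\tau$ is small.

*Step 1: Smoothing.* Realize the subspace as the range of $W$. By Lemma 2, the event on which (9) fails contributes at most $C/r$ to $E\beta(B)$. Assume (9) from now on.

A maximum in (3) can be written as $\varphi(X)$, where $X=W^T\Delta$ and $\varphi$ has slopes $y_j$ with $Wy_j=a_j$ and $|y_j|\le2$. Put $\tilde\varphi(x)=E_G\varphi(x+r^{-3/2}G)$. Then $\nabla\tilde\varphi\in\operatorname{conv}\{y_j\}$ and $|\tilde\varphi-\varphi|\le2/r$. By Bessel's inequality, replacing $\varphi$ by $\tilde\varphi$ changes $E_\Delta[\Delta\varphi(X)]$ by at most $2/r$.

For a set $I$ of at most two indices, put $X^I=\sum_{i\notin I}\Delta_ip_i$. For $k\le M$, fix $k$ disjoint blocks of $\lfloor(r-2)/k\rfloor$ indices outside $I$. Assign to each block a part, of variance $r^{-4}$, of the smoothing Gaussian. Let $A_k(I)$ be the product of the values of $\mathcal S$ for the resulting $k$ densities, and write $A_k=A_k(\emptyset)$.

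Apply (8) to $\nabla\varphi$ smoothed by the remaining Gaussian. Lemma 4 and independence of the blocks give

$$\sup_x\big|E_\Delta\nabla^{k+1}\tilde\varphi(x+X^I)\big|\le2A_k(I),\qquad EA_k(I)\le(C_3k)^{k/2}.\tag{10}$$

The variables $A_k(I)$ do not depend on $\varphi$. We may assume $C_3M\tau\le1/4$.

*Step 2: Expansion.* Write $\tanh z=\sum t_kz^k$. The even coefficients vanish, $t_1=1$, $t_3=-1/3$, and $|t_k|\le1$. For a smooth function $\zeta$,

$$\Big|\frac{\zeta(1)-\zeta(-1)}2-\sum_{k\le M}t_k\frac{\zeta^{(k)}(1)+\zeta^{(k)}(-1)}2\Big|\le2\sup_{[-1,1]}|\zeta^{(M+1)}|.\tag{11}$$

Indeed, the left side vanishes for polynomials of degree at most $M$, because $\sinh=\tanh\cdot\cosh$. Subtracting the Taylor polynomial at zero gives (11).

Let $T_k=E_\Delta\nabla^k\tilde\varphi(X)$. Applying (11) to $\zeta(s)=E_\Delta\tilde\varphi(X^{\{i\}}+sp_i)$ gives

$$E_\Delta[\Delta_i\tilde\varphi(X)]=\sum_{k\le M}t_k\langle T_k,p_i^{\otimes k}\rangle+O\big(\tau^{M/2}A_M(\{i\})\big).$$

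The Gram matrix of the tensors $p_i^{\otimes k}$ is the $k$th entrywise power of $WW^T$. Schur's inequality states that $\|A\circ A'\|\le\max_iA_{ii}\|A'\|$ for positive semidefinite matrices. So this Gram matrix has norm at most $2\tau^{k-1}$, which controls the terms with $k\ge5$.

For $k=3$, let $T_3[A]$ denote contraction with a matrix $A$, and let $v$ be the contraction with the identity. Then

$$\langle T_3,p_i^{\otimes3}\rangle=r^{-3/2}\langle T_3,\mathrm{He}(\xi_i)\rangle+\frac3r\,v^Tp_i.$$

Using (9) and (10), we obtain $E_\Delta[\Delta\tilde\varphi(X)]=W(T_1-v/r)+R$, where

$$|R|\le C\Big[\frac{\sqrt{r+m^3}}{r^{3/2}}A_2+\sum_{k=4}^M\tau^{k/2}A_k+\tau^{M/2}\sum_iA_M(\{i\})\Big].\tag{12}$$

The middle term has expectation at most $C\tau^2\sum_{k\ge4}k^22^{-k}\le C\tau^2$. The last has expectation at most $r2^{-M}\le1/r$.

*Step 3: Absorbing the trace term.* Treating $v/r$ as an error would cost $\sqrt m/r$, which is too much. Instead, we show that subtracting it has nearly the same effect as deleting two summands of $X$. With indices taken cyclically, put $I_i=\{i,i+1\}$ and

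$$y=\frac1r\sum_iE_\Delta\nabla\tilde\varphi(X^{I_i})\in\operatorname{conv}\{y_j\}.$$

Fix $i$, and let $F(x)=E_\Delta\nabla\tilde\varphi(x+X^{I_i})$ and $Y=\Delta_ip_i+\Delta_{i+1}p_{i+1}$. The vector $Y$ is symmetric and $|Y|^2\le4\tau$. Taylor's formula and (10) give

$$T_1=E_\Delta F(Y)=F(0)+\tfrac12\nabla^2F(0)[E_\Delta YY^T]+O(\tau^2A_4(I_i))$$

$$T_3=E_\Delta\nabla^2F(Y)=\nabla^2F(0)+O(\tau A_4(I_i)).$$

Substitute the second identity into the first and average over $i$. The matrices $E_\Delta YY^T$ sum to $2W^TW$, so $T_1$ equals $y+T_3[W^TW]/r$ up to the averaged remainder. By (9), $W^TW$ is within Euclidean distance $\sqrt{m\tau}\le r\tau^{3/2}$ of the identity. Hence

$$|T_1-v/r-y|\le C\Big[\tau^{3/2}A_2+\frac{\tau^2}r\sum_iA_4(I_i)\Big].\tag{13}$$

Now $Wy\in\operatorname{conv}\{a_j\}$, and the right sides of (12) and (13) do not depend on $\varphi$. Take the supremum in (3), and then expectations. Since $\tau^{3/2}\le C[1/r+(m/r)^{3/2}]$, the upper bound follows.

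*Step 4: Lower bound.* A uniform unit vector $n$ of the random subspace is uniform on the sphere. By its Gaussian representation and the law of large numbers, $r^2\kappa(n)^2\to15-9=6$ in probability. Lemma 3 gives $E\beta_1(B)\ge1/(Cr)$, which suffices for $m<100$.

For $m\ge100$, let $n$ be the normalized first column of the projection $P$ onto the subspace. Then $n_1^2=P_{11}$ has mean $m/r$ and variance at most $2m/r^2$. The other coordinates have a rotation-invariant law, so $E\sum_{j>1}n_j^4\le3/r$. With probability at least $1-20/m$,

$$\frac m{2r}\le n_1^2\le\frac{3m}{2r}\le\frac14,\qquad\sum_{j>1}n_j^4\le\frac m{4r}.$$

On this event, $\kappa(n)\ge|n_1|\,|n_1^2-\sum_jn_j^4|\ge|n_1|^3/4$. Lemma 3 completes the proof. □

The upper bound adds over the terms of (2). Suppose each $h_l$ is $L_l$-Lipschitz and depends only on the projection of $\theta$ onto a uniformly distributed subspace of dimension at most $m$, with $m$ as in Proposition 3. Under A.1)–A.3), Propositions 1 and 3 give

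$$E\Big[\limsup_kf(\theta_k)-\min_Hf\Big]\le CD\Big(\sum_lL_l\Big)\Big[\frac1r+\Big(\frac mr\Big)^{3/2}\Big].$$

The subspaces need not be independent, and the number of terms does not enter. Averages of hinge, absolute-value, or newsvendor costs of randomly oriented linear forms are the case $m=1$.

Finally, consider the finite-difference algorithm. It is (1) with the $i$th component of $\hat g_k$ replaced by the noisy central difference quotient along the $i$th axis, with the same $c_k$.

*Proposition 4:* Let $n$ be uniform on the unit sphere, and let $H$ contain the ball of radius 2 about $0$. Assume A.4), and assume that each noise difference satisfies the bound in A.3) given $\mathcal F_k$. There is $q=q(n)\in(0,1)$ such that, on the function (5) with $\lambda=\ell=1$, the finite-difference iterates converge w.p. 1 to a point $\theta_\infty$. As $r\to\infty$, in probability,

$$|\theta_\infty|\to\tfrac12\Big(1-\sqrt{2/(\pi e)}-\Pr\{|Z|\le1\}^2\Big)^{1/2}\approx0.11$$

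where $Z$ is standard normal. On the same function, SPSA under A.2)–A.4) satisfies $E\limsup_k|\theta_k|\le C/r$.

*Proof:* Replace the left side of (4) by the vector with components $[(s+n_i)_+-(s-n_i)_+]/2$. Each component lies between $0$ and $n_i$. The new $g^\parallel$ increases strictly from 0 to 1 on $[-\|n\|_\infty,\|n\|_\infty]$. Take $s^*=r^{-1/2}$, which is interior w.p. 1, and $q=g^\parallel(s^*)$.

The mean update direction differs from $\theta$ by a vector of norm at most one. The proof of Proposition 1a) therefore gives $\limsup|\theta_k|\le1$. The proof of Proposition 1b) then gives $\theta_\infty=-g^\perp(s^*)$.

Let $\chi(x)=\max\{-1,\min\{1,x\}\}$. At $s^*$, the components above equal $[n_i+r^{-1/2}\chi(\sqrt r\,n_i)]/2$. By the law of large numbers,

$$4|g^\perp(s^*)|^2\to E\chi(Z)^2-\big(E[Z\chi(Z)]\big)^2$$

which gives the stated constant. The SPSA bound follows from Proposition 3 with $m=1$, and from Lemma 2 for bounded $r$. □

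## V. Conclusion

Bernoulli SPSA need not converge to the minimizer of a nondifferentiable convex function. For randomly oriented subgradient sets of bounded diameter, its worst-case error disappears in high dimension exactly when the mean width does. For kinks of fixed rank and random orientation, the error has order $1/r$, while that of coordinate finite differences does not vanish. For problems with a fixed orientation, Lemma 2 still gives an explicit bound.

Two quantitative gaps remain. We have not determined the exact order for $m>r/(C_0\log^3r)$, where Proposition 2 gives only $O(\sqrt{m/r})$. For general sets, our upper and lower bounds involve different powers of the mean width.

## Appendix I
## Proof of Proposition 1

Part a) adapts the error-stability viewpoint of [18] and the exponential noise estimates of [13, Ch. 5]. Constants in this appendix may depend on the problem.

*Lemma 6:* Let $\delta_k,\sigma_k>0$ be deterministic, with $\delta_k\to0$, $\sum\delta_k=\infty$, and $\sum\exp(-\mu/(\delta_k\sigma_k^2))<\infty$ for all $\mu>0$. Let $e_k$ be $\mathcal F_{k+1}$-measurable, with $E[\exp(te_k)\mid\mathcal F_k]\le\exp(t^2\sigma_k^2/2)$ for all real $t$. Let $x_k$ be a real adapted sequence. The following hold w.p. 1.

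i) $\delta_ke_k^2\to0$.

ii) Suppose $V_{k+1}-V_k\to0$ and, for some $v,\rho>0$, $V_{k+1}\le V_k-\rho\delta_k+\delta_ke_k$ for all large $k$ with $V_k\ge v$. Then $\limsup V_k\le v$.

iii) Suppose $x_{k+1}=x_k-\delta_k(b_k+e_k)$ for all large $k$, with $b_k$ bounded. Suppose also that for every $v>0$ there is $\rho>0$ such that $b_k\operatorname{sign}x_k\ge\rho$ for all large $k$ with $|x_k|\ge v$. Then $x_k\to0$.

*Proof:* Assertion i) follows from the Chernoff bound and the Borel–Cantelli lemma.

Divide the large indices into consecutive blocks on which $\sum\delta_i\in[1,2]$. By the exponential maximal inequality, the probability that a partial sum of $\delta_ie_i$ in a given block exceeds $\eta$ in absolute value is at most

$$2\exp\Big(-\frac{\eta^2}{4\max_i\delta_i\sigma_i^2}\Big)\le2\sum_i\exp\Big(-\frac{\eta^2}{4\delta_i\sigma_i^2}\Big)$$

where $i$ ranges over the block. These probabilities are summable. Hence, w.p. 1, there are $\eta_k\to0$ with

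$$\Big|\sum_{i=k}^j\delta_ie_i\Big|\le\eta_k\Big(1+\sum_{i=k}^j\delta_i\Big)\qquad\text{for all }j\ge k.$$

In ii), every late run of indices with $V_i\ge v$ must therefore end. Each subsequent run starts at $v+o(1)$ and rises by at most $o(1)$. This proves ii).

In iii), the increments of $x_k$ tend to zero. Apply ii) to $V_k=|x_k|$, with noise $-e_k\operatorname{sign}x_k$. □

Write $g_k=g(\theta_k,c_k)$, which is bounded. Let $y$ be a bounded $\mathcal F_k$-measurable vector. Conditioning first on $\Delta_k$ and then using Hoeffding's lemma shows that $y^T(\hat g_k-g_k)$ satisfies the hypothesis of Lemma 6, with $\delta_k=\alpha_k$ and $\sigma_k^2=O(c_k^{-2})$. In particular, $\alpha_k|\hat g_k|^2\to0$, and the steps tend to zero.

*Part a):* For a nonempty closed convex set $Z\subset H$, put $y_k=\Pi_Z\theta_k$ and $V_k=|\theta_k-y_k|^2/2$. Since $\Pi_H$ is nonexpansive,

$$V_{k+1}\le V_k-\alpha_k(\theta_k-y_k)^Tg_k+\alpha_ke_k+o(\alpha_k)\tag{14}$$

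where $e_k=(\theta_k-y_k)^T(g_k-\hat g_k)$.

Let $f^*=\min_Hf$, fix $\beta'>\beta$, and take $Z=\{\theta\in H:f(\theta)\le f^*+\beta'D\}$. If $\theta_k\notin Z$, moving the fraction $(f(\theta_k)-f^*-\beta'D)/(f(\theta_k)-f^*)$ of the way to a minimizer reaches $Z$. Thus $f(\theta_k)-f(y_k)\ge\beta'|\theta_k-y_k|$. By Lemma 1,

$$(\theta_k-y_k)^Tg_k\ge(\beta'-\beta)\sqrt{2V_k}-o(1).$$

Lemma 6ii) and (14) give $V_k\to0$. Letting $\beta'\downarrow\beta$ along a sequence proves the first assertion.

In the strongly convex case, take $Z=\{\theta^*\}$. Since $f(\theta)-f^*\ge\lambda|\theta-\theta^*|^2/2$ on $H$, Lemma 1 bounds the same inner product below by $\lambda|\theta_k-\theta^*|^2-\beta|\theta_k-\theta^*|-o(1)$. Lemma 6ii) applies for every $v>\beta^2/(2\lambda^2)$.

*Part b):* By part a), and because the steps tend to zero, the projection is eventually inactive. With $u_k=n^T\theta_k$,

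$$g_k=\lambda\theta_k+\ell\big[g^\parallel(u_k/c_k)-q\big]n+\ell g^\perp(u_k/c_k).$$

We apply Lemma 6iii) three times. First, if $|u_k|\ge v$ and $k$ is large, then $n^Tg_k\operatorname{sign}u_k\ge\lambda v$. Hence $u_k\to0$.

Second, put $x_k=u_k/c_k-s^*$ and $\delta_k=\alpha_k/c_{k+1}$. By A.4),

$$u_k(c_{k+1}^{-1}-c_k^{-1})=\delta_ku_k\,O\big(1/(k\alpha_k)\big)=o(\delta_k).$$

Therefore, for large $k$,

$$x_{k+1}=x_k-\delta_k\Big(\ell\big[g^\parallel(s^*+x_k)-q\big]+o(1)+n^T(\hat g_k-g_k)\Big).$$

Here $\delta_k\sigma_k^2=O(k^{3\gamma-\alpha})$. The function $g^\parallel$ is nondecreasing, and it is strictly increasing near $s^*$. Hence $x_k\to0$.

Third, the vector $z_k=\theta_k-u_kn+\ell g^\perp(s^*)/\lambda$ now has mean update direction $\lambda z_k+o(1)$. Each of its coordinates tends to zero. Lemma 3 gives the norm of the limit. □

## Appendix II
## Proof of Lemma 4

After scaling by $\sqrt r$, we must show $E\mathcal S(\mu)\le C/\sqrt N$ for the conditional density $\mu$ of $\sum_{i\le N}\Delta_i\xi_i+r^{-3/2}G$. Put $\eta=r^{-2}$. Two ideas come from the theory of self-similar measures: selecting a small entropy increment [8], and multiplying smoothness defects under convolution [11].

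*Step 1: A small entropy increment.* Let $20m\log r\le n\le r/4$. Let $f_j$ be the conditional density of $\sum_{i\le j}\Delta_i\xi_i+\eta G$, and let $\mathcal H_j$ be its expected differential entropy. The unconditional law is Gaussian, so $\mathcal H_{2n}\le(m/2)\log(6\pi en)$.

Two independent sign vectors of length $n$ differ in a binomial number $L$ of places, and $\Pr\{L<n/4\}\le e^{-n/8}$. Hence

$$E\!\int f_n^2=E\big(2\pi(4L+2\eta^2)\big)^{-m/2}\le(2\pi n)^{-m/2}+e^{-n/8}(4\pi\eta^2)^{-m/2}\le2(2\pi n)^{-m/2}.$$

Jensen's inequality gives $\mathcal H_n\ge-\log E\int f_n^2$, so $\mathcal H_{2n}-\mathcal H_n\le2m$. There is therefore a deterministic $j\in[n,2n)$ with $\mathcal H_{j+1}-\mathcal H_j\le2m/n$.

The density $f_{j+1}$ is the average of the two translates $f_j(\cdot\pm\xi_{j+1})$. The entropy increment is the average of their relative entropies with respect to $f_{j+1}$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. Put $\psi=\sqrt{f_j}$, and let $\hat\psi$ be its unitary Fourier transform. The triangle inequality and Plancherel's theorem give

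$$\frac{2m}n\ge\frac14E\big\|\psi(\cdot+\xi_{j+1})-\psi(\cdot-\xi_{j+1})\big\|_2^2=\frac12E\!\int\big(1-e^{-2|t|^2}\big)|\hat\psi(t)|^2dt.$$

Consequently, $E\int\min\{|t|^2,1\}|\hat\psi|^2dt\le5m/n$.

Define a real function $u$ by $\hat u=\hat\psi1_{\{|t|\le1\}}$, and put $J=\int\nabla u\nabla u^T$. Then $\|u\|_2\le1$ and $\|f_j-u^2\|_1\le2\|\psi-u\|_2$. Thus

$$E\|f_j-u^2\|_1\le2\sqrt{5m/n},\qquad E\operatorname{tr}J\le5m/n.\tag{15}$$

*Step 2: Removing the dimension.* Let $\Lambda=100\operatorname{tr}J/m$. Let $Q$ project onto the eigenspaces of $J$ with eigenvalues greater than $\Lambda$. Its rank is at most $m/100$.

In an eigenbasis of $J$, the partial derivatives of $u$ are orthogonal in $L^2$, and their squared norms are the eigenvalues. For $\sup|F|\le1$, consider the matrix $A=\int\nabla F\,u^2=-2\int(uF)\nabla u^T$. Bessel's inequality gives

$$|A(I-Q)|\le2\sqrt\Lambda,\qquad|A|\le2\sqrt{\operatorname{tr}J}.\tag{16}$$

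These bounds persist when $u^2$ is convolved with a measure of total variation at most one.

Take an independent copy $u',J',\Lambda',Q'$, and now let $A=\int\nabla F\,(u^2*u'^2)$. Both versions of (16) hold for this $A$. From $A=A(I-Q)+A(I-Q')Q+AQ'Q$, we get

$$(1-\|Q'Q\|)\,|A|\le2\sqrt\Lambda+2\sqrt{\Lambda'}.$$

The law of $J'$ is invariant under rotations. Given $J$ and the spectrum of $J'$, the range of $Q'$ is therefore uniformly distributed. If both ranks are positive, represent this range by a Gaussian matrix $\Gamma$ with at most $m/100$ columns. By G.2) with $t=\sqrt m/10$,

$$\|Q'Q\|\le\|Q\Gamma\|/\sigma_{\min}(\Gamma)\le3/8$$

with conditional probability at least $1-2e^{-m/200}$. If either rank is zero, the bound $\|Q'Q\|\le3/8$ is automatic. On the exceptional event, use the second bound in (16). By (15),

$$E\,\mathcal S(u^2*u'^2)\le\frac C{\sqrt n}+Ce^{-m/200}\sqrt{\frac mn}\le\frac C{\sqrt n}.$$

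Now convolve with the law of the unused summands. We conclude that the conditional density of $\sum_{i\le4n}\Delta_i\xi_i+\sqrt2\eta G$ can be written as $\nu+\rho$, with

$$E\,\mathcal S(\nu)\le C/\sqrt n,\qquad E\|\rho\|_1\le9\sqrt{m/n}.\tag{17}$$

*Step 3: Removing the remainder.* Let $T=\lceil3\log_2r\rceil$. Apply (17) to $T+1$ disjoint groups of indices, with $n_0=\lfloor N/8\rfloor$ and $n_b=\lfloor N/(8T)\rfloor$ for $1\le b\le T$. This gives independent decompositions $\mu_b=\nu_b+\rho_b$. If $C_1$ is large, then $n_b\ge20m\log r$, $E\|\rho_b\|_1\le1/2$, and $2T+3\le r$.

The density $\mu$ is the convolution of $\mu_0*\cdots*\mu_T$ with a Gaussian density of variance $\eta^2$ and a further probability measure. That Gaussian density has $\mathcal S\le1/\eta$, by integration by parts and Bessel's inequality. Also,

$$\mu_0*\cdots*\mu_T=\sum_{b=0}^T\rho_0*\cdots*\rho_{b-1}*\nu_b*\mu_{b+1}*\cdots*\mu_T+\rho_0*\cdots*\rho_T.$$

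By independence and (17),

$$E\,\mathcal S(\mu)\le\frac C{\sqrt N}+C\sqrt{\frac mN}\sqrt{\frac TN}\sum_{b\ge1}2^{1-b}+\frac{2^{-T}}\eta\le\frac C{\sqrt N}$$

because $mT\le N$ and $2^{-T}/\eta\le1/r$. □
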